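\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Short Analysis of a Learned Shellsort Sequence:\\
One Digit Expansion and One Hard Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst case of Shellsort is known for very few gap sequences that perform
well in practice. Liu and Xie recently found a rational-geometric sequence by
program search, added a sparse set of gaps $h_s+1$, and showed that the result
has worst-case cost $N^\beta$ up to a polylogarithmic factor, where
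$\beta=1.024296451657\ldots$. Their upper bound rounds an interior point of a
polytope along a lattice basis, and their lower bound invokes a
Fourier-analytic theorem of Zang. We give short, self-contained proofs of both
bounds. For the upper bound, we expand one number in a rational base and absorb
the rounding error with two consecutive gaps. For the lower bound, we write
down a hard input: a linear function plus a triangle wave. The polylogarithmic
factor also becomes explicit:
\[
  \Omega(N^\beta)\ \le\ T(N)\ \le\ O\bigl(N^\beta(\log N)^{0.847}\bigr).
\]
\end{abstract}

\section{Introduction}

\subsection{Sums of gaps, hard inputs, and rational ratios}

For each gap $d$, from largest to smallest, Shellsort runs insertion sort on
every class of positions modulo $d$~\cite{She59}. The classical upper bounds
rest on one fact: two keys are in order whenever their distance is a sum of
gaps already used. This gives the $O(N^{3/2})$ bound of Papernov and
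Stasevich, Pratt's $O(N\log^2N)$ bound, Sedgewick's $O(N^{4/3})$ bound, and the
constructions of Incerpi and Sedgewick~\cite{PS65,Pra72,Sed86,IS85}. The
classical lower bounds use an input that the large gaps leave untouched but
that is far from sorted. This method appears in work of Pratt, of Weiss and
Sedgewick, and of Poonen~\cite{Pra72,WS90,Poo93}.

Zang proved a lower bound for all gaps within bounded distance of a geometric
progression with rational ratio~\cite[Theorem~3]{Zan26}. His proof follows one
Fourier coefficient of the array through the sort, and a separate lemma finds
a permutation for which that coefficient is large. Zhao and Ni give a related
Fourier bound, as well as general forms of the two classical
methods~\cite{ZN26}. Liu and Xie then matched Zang's exponent for a learned
sequence with ratio about $2.33$, after adding a few gaps that exceed existing
ones by one~\cite[Theorem~4.1]{LX26}. Their theorem is the subject of this
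paper.

\subsection{From a carry lattice to a digit expansion}

The main task in~\cite{LX26} is to write each large multiple of a gap $d$ as a
sum of larger gaps. The proof there splits this equation into two coupled
equations and computes a basis for the integer kernel of the first. It then
selects an error slope, constructs a real solution far from the boundary of a
polytope, rounds that solution along the basis, and cancels the remaining error
with a pair of gaps $a,a+1$. The final sum distinguishes four classes of
passes.

We work relative to $a$ instead of $d$. If the ratio is $R$, the gaps from $a$
onward are close to $a,aR,aR^2,\ldots$. The base-$R$ digits of $n/a$ therefore
express $n$ approximately as a sum of gaps. These digits are already
nonnegative integers, and the error is already small enough for the pair
$a,a+1$ to absorb. No kernel, slope, or real solution is needed. We also allow
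sums over the whole infinite sequence. A sum smaller than $N$ can only involve
gaps smaller than $N$, so the largest passes need no separate treatment.

Several ingredients are borrowed. The number of gaps used in a representation,
the idea of trading $a$ for $a+1$, and the final balance follow~\cite{LX26}.
The digit expansion, also used there, is the standard normal form for geometric
semigroups~\cite{OP08,Tri08,KOP16}. Lemma~\ref{lem:pass} is classical. Our hard
input applies the classical lower-bound method with the period that underlies
Zang's choice of frequency. We prove everything that we use.

\subsection{Contributions}

The theorem is due to~\cite{LX26,Zan26}. What is new here is the following.

\begin{enumerate}
  \item \textbf{A direct upper bound.} One explicit identity,
  \eqref{eq:identity}, replaces the lattice and convexity arguments, and one
  estimate covers every pass.
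  \item \textbf{An explicit hard input.} The array~\eqref{eq:input} gives the
  lower bound by counting inversions, without Zang's theorem.
  \item \textbf{An explicit logarithmic factor.} The two bounds differ by a
  factor $O((\log N)^{0.847})$.
\end{enumerate}

\section{A Short Proof of the Tight Exponent}

\subsection{Sequence and main theorem}

All logarithms without a base are natural. The sequence of~\cite{LX26} is built
from
\[
  A=582942583375009,\qquad B=250000000000000,\qquad
  \alpha=\frac{420574650882923}{7668945023518835}.
\]
Here $A$ and $B$ are coprime. Put $R=A/B=2.33177\ldots$ and
$h_t=\lfloor\alpha R^t\rfloor$. Let $s_0=2724$ and
$s_{r+1}=s_r+\lceil\log(s_r+2)\rceil$, and define
\[
  \HH_{\rm exec}=\{1,3,8,20,47,116,300,585\}\cup\{h_t:t\ge12\},
  \qquad
  \HH=\HH_{\rm exec}\cup\{h_{s_r}+1:r\ge0\}.
\]
The set $\HH$ is denoted $\HH^\sharp_{\rm tune}$ in~\cite{LX26}. We call its
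members \emph{gaps}, the $h_t$ \emph{backbone gaps}, and the $h_{s_r}+1$
\emph{companions}. On $N$ keys, Shellsort uses the gaps below $N$ in decreasing
order. Let $T(N)$ be its worst-case number of comparisons and array writes, and
set
\begin{equation}
  \kappa=\log_AR,\qquad
  \beta=1+\frac{\kappa}{1+\kappa}=1+\frac{\log R}{\log(AR)}
       =1.024296451657\ldots.
  \label{eq:beta}
\end{equation}

\begin{theorem}[Main bound]
  \label{thm:main}
  The sequence $\HH$ satisfies the following.
  \begin{enumerate}
    \item If $N\le10^{1000}$, then $\HH$ and $\HH_{\rm exec}$ have the same
    members below $N$.
    \item There are $\Theta(\log N)$ backbone gaps and
    $O(\log N/\log\log N)$ companions below $N$.
    \item $T(N)=O\bigl(N^\beta(\log N)^{\log R}\bigr)$, where
    $\log R=0.8466\ldots$.
    \item $T(N)=\Omega(N^\beta)$.
  \end{enumerate}
\end{theorem}

In asymptotic statements $N$ is large, and implied constants depend only on
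$\HH$. We write $\tau$ for the least index with $\alpha R^\tau\ge N$. Thus
$\tau=\Theta(\log N)$, and $h_t<N$ exactly when $t<\tau$.

\subsection{One pass and the sums of larger gaps}

An \emph{inversion} of an array $x_0,\ldots,x_{N-1}$ is a pair $p<q$ with
$x_p>x_q$. The array is \emph{$h$-sorted} if it has no inversion at distance
$h$. We view the $d$-pass as a series of \emph{exchanges} of inverted keys at
distance $d$. The number of exchanges equals the number of inversions, at the
start of the pass, whose distance is a multiple of $d$. Each exchange costs
$\Theta(1)$ operations, and the rest of a pass costs $O(N)$. This overhead
totals $O(N\log N)$, so it suffices to count exchanges.

\begin{lemma}[Pass bound]
  \label{lem:pass}
  Let $d<N$ be a gap. Suppose that every integer $n\ge K$ is a sum of gaps
  larger than $d$, with repetition allowed. Then the $d$-pass makes at most
  $N\min\{K,N\}/d$ exchanges.
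\end{lemma}

\begin{proof}
  We first recall why an $h$-sorted array stays $h$-sorted under any
  $g$-pass~\cite[Section~5.2.1, Theorem~K]{Knu98}. Put $x_p=-\infty$ for $p<0$
  and $x_p=+\infty$ for $p\ge N$. After the pass, position $p$ holds the median
  of the old values $(x_{p+ig})_{|i|\le N}$. Replacing $p$ by $p+h$ decreases
  none of these values, so it does not decrease their median.

  Now let $K\le n<N$, and write $n$ as a sum of gaps larger than $d$. Each
  summand $h$ is below $N$, so its pass has already run and the array is
  $h$-sorted. By transitivity the array is $n$-sorted. Hence every inversion
  has distance less than $\min\{K,N\}$. At most $\min\{K,N\}/d$ such distances
  are multiples of $d$, and each occurs for at most $N$ pairs.
\end{proof}

\subsection{Rational digits and two consecutive gaps}

The next lemma contains all the arithmetic of the upper bound.

\begin{lemma}[Representation by digits]
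  \label{lem:digits}
  Let $a=h_s$ with $s\ge12$. Every integer that is at least $12Aa^{1+\kappa}$
  is a nonnegative integer combination of
  $a,\ a+1,\ h_{s+1},\ h_{s+2},\ldots$.
\end{lemma}

\begin{proof}
  Put $m=\lceil\log_Aa\rceil$ and $E=\lceil2BR^m\rceil$. Then
  $a/B^m\le R^m\le Ra^\kappa$, and so $E\le3Aa^\kappa$.

  Take any integer $n\ge2Ea$, and round $n/a$ up to the nearest
  $y\in B^{-m}\Z$. Expand $y$ as
  \[
    y=c_0+c_1R+\cdots+c_mR^m,
    \qquad c_0\in\Z,\quad c_1,\ldots,c_m\in\{0,\ldots,B-1\}.
  \]
  To do so, use $\gcd(A,B)=1$ to choose $c_m$ with
  $c_mA^m\equiv B^my\pmod B$. Then $y-c_mR^m\in B^{-(m-1)}\Z$, and we repeat
  until an integer $c_0$ remains. Since $R\ge2$,
  \[
    \sum_{i=1}^mc_iR^i\le2(B-1)R^m\le E-R^m.
  \]
  In particular $c_0\ge y-E\ge E$.

  Both $aR^i$ and $h_{s+i}$ lie in $[\alpha R^{s+i}-R^i,\ \alpha R^{s+i}]$, so
  they differ by at most $R^i$. Also $|n-ay|\le a/B^m\le R^m$. Hence the
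  integer
  \[
    e:=n-c_0a-\sum_{i=1}^mc_ih_{s+i}
      =(n-ay)+\sum_{i=1}^mc_i\,(aR^i-h_{s+i})
  \]
  satisfies $|e|\le E$. All coefficients in the identity
  \begin{equation}
    n+E(a+1)=(c_0-e)\,a+(E+e)(a+1)+\sum_{i=1}^mc_ih_{s+i}
    \label{eq:identity}
  \end{equation}
  are therefore nonnegative. This represents every integer from
  $2Ea+E(a+1)$ onward, and that threshold is at most
  $4Ea\le12Aa^{1+\kappa}$.
\end{proof}

\subsection{Companions are late, sparse, and never far away}

Every companion exceeds $\alpha R^{2724}$. Since $\alpha>1/20$ and
$\log_{10}R>0.3676$, we have
\[
  \log_{10}(\alpha R^{2724})>1001.34-1.31>1000.
\]
This proves part~1 of Theorem~\ref{thm:main}.

There are $\tau-O(1)$ backbone gaps below $N$. Among the indices $s_r<\tau$, at
most $\sqrt\tau$ are below $\sqrt\tau$, and the others are at least
$\frac12\log\tau$ apart. There are thus $O(\tau/\log\tau)$ companions below
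$N$, which proves part~2.

Finally, put $L=(\log N)^{\log R}$. Given any gap $d<N$, let $a=h_{s_r}$, where
$r$ is least with $h_{s_r}>d$. Then
\begin{equation}
  a\text{ and }a+1\text{ are gaps larger than }d,
  \qquad\text{and}\qquad a=O(Ld).
  \label{eq:nearby}
\end{equation}
Indeed, if $r=0$ then $a$ is a constant. Otherwise $s=s_{r-1}$ satisfies
$h_s\le d$, so $s<\tau$ and
\[
  a\le\alpha R^{s}\cdot R^{1+\log(s+2)}
   \le(d+1)\,R\,(\tau+2)^{\log R}=O(Ld).
\]

\subsection{Summing one estimate over all passes}

\begin{proposition}[Total number of exchanges]
  \label{prop:upper}
  On every input, Shellsort makes $O(N^\beta L)$ exchanges.
\end{proposition}

\begin{proof}
  Let $d<N$ be any gap and put $z=Ld$. By~\eqref{eq:nearby} and
  Lemma~\ref{lem:digits}, Lemma~\ref{lem:pass} applies with
  $K=O(z^{1+\kappa})$. The $d$-pass therefore makes
  \[
    O\!\left(\frac Nd\min\{z^{1+\kappa},N\}\right)
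    =O\bigl(NL\min\{z^\kappa,\ N/z\}\bigr)
  \]
  exchanges. As $d$ runs over the gaps, each dyadic interval contains $O(1)$
  values of $z$. Splitting at $M=N^{1/(1+\kappa)}$ leaves two geometric sums:
  \[
    \sum_{z\le M}z^\kappa+\sum_{z>M}\frac Nz
    =O\!\left(M^\kappa+\frac NM\right)=O(N^{\beta-1}).
  \]
  Multiplying by $NL$ gives the claim.
\end{proof}

This proves part~3 of Theorem~\ref{thm:main}.

\subsection{A matching lower bound from a triangle wave}

The large gaps all lie close to multiples of one real number $u$. A wave of
period $u$, tilted slightly upward, is therefore already sorted for all of
them.

\begin{proposition}[Hard input]
  \label{prop:lower}
  On some input, Shellsort makes $\Omega(N^\beta)$ exchanges.
\end{proposition}

\begin{proof}
  Let $X=\alpha R^\tau$, so that $N\le X<RN$. Let $k$ be the largest integer
  with $4(AR)^k\le N$, and put $u=X/A^k$ and $D=X/R^k$. By~\eqref{eq:beta},
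  $R^k=\Theta(N^{\beta-1})$. Hence
  \begin{equation}
    u=\Theta(N^{\beta-1}),\qquad D=\Theta(N^{2-\beta}),\qquad
    N/D\le R^k\le u/4.
    \label{eq:scales}
  \end{equation}
  The input is
  \begin{equation}
    x_p=\frac pD+\dist(p,u\Z),\qquad 0\le p<N.
    \label{eq:input}
  \end{equation}
  If a permutation is wanted, replace the keys by their ranks and break ties by
  position. This does not change the inversions.

  \emph{The passes with gap at least $D$ move nothing.} A gap $g$ with
  $D\le g<N$ equals $h_t$ or $h_t+1$ for some $t<\tau$. Put $i=\tau-t$. Then
  $i\le k$, since otherwise $g\le D/R+1<D$. So $g$ is within $1$ of
  $\alpha R^t=uA^{k-i}B^i\in u\Z$. It follows that
  $x_{p+g}-x_p\ge g/D-1\ge0$, and the input is $g$-sorted.

  \emph{The input has $\Omega(N^2)$ inversions.} Call a position $p$
  \emph{high} if $\dist(p,u\Z)\ge3u/8$, and \emph{low} if
  $\dist(p,u\Z)\le u/8$. A high position has key at least $3u/8$.
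  By~\eqref{eq:scales}, a low position has key less than $u/4+u/8=3u/8$. Each
  condition holds on one interval of length $u/4$ per period. Since
  $u\to\infty$ and $u=o(N)$, the left half of the array has $(1/8+o(1))N$ high
  positions and the right half has $(1/8+o(1))N$ low positions. Every such
  high--low pair is an inversion.

  All these inversions must be removed by passes with gap $g<D$. An exchange at
  distance $g$ changes the relative order of at most $2g-1<2D$ pairs of keys.
  Thus $\Omega(N^2/D)=\Omega(N^\beta)$ exchanges are needed.
\end{proof}

This proves part~4 and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

Both bounds come from the same feature of a rational ratio. The numbers
$a,aR,\ldots,aR^m$ generate a grid of spacing $a/B^m$, while replacing them by
gaps causes errors of order $R^m$. The two quantities meet at $a^\kappa$. The
upper bound uses the gaps $a$ and $a+1$ to fill the spaces in this grid. The
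lower bound uses such a grid as the period of a hard input.

Two questions are left open. The first, asked in~\cite{LX26}, is whether the
upper bound holds without companions. Our proof needs them only to absorb the
error $e$ in~\eqref{eq:identity}. The second is whether $T(N)/N^\beta$ is
bounded. The factor $L$ enters only through the distance to the next companion
in~\eqref{eq:nearby}.

\end{document}
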